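# A priori condition numbers in interior-point methods and the choice of the barrier

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jarre showed that, for orthonormal constraints, the normal equations on the central path of a linear or semidefinite program have condition number at most $n^2/\epsilon^2$ as long as the cosine of the angle between the primal and dual points is at least $\epsilon$. This bound is sharp for the logarithmic barrier. We ask how much another barrier can gain. For linear programs with $m\ge2$ orthonormal constraints and $\epsilon\le 1/(10\sqrt n)$, the best worst-case bound attainable with a logarithmically homogeneous self-concordant barrier of parameter $\nu\ge n$, which may depend on the constraint matrix, is
$$\frac{m\,\nu^2}{(\nu-n+\sqrt m)^2\,\epsilon^2}$$
up to absolute constants. Doubling the barrier parameter thus replaces $n^2$ by $O(m)$, and no barrier does better. For barriers that do not depend on the data, the same formula holds with $n$ in place of $m$, for both linear and semidefinite programs. For any proper cone, the best data-independent constant valid for all $\epsilon$ is, up to absolute factors, the inverse product of the widths of the cone and its dual.

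**Key words:** Condition number, interior-point method, self-concordant barrier, stopping test, width of a cone.

## 1 Introduction

Under the geometric stopping test of Jarre [7], the normal equations of an interior-point method have condition number at most $n^2/(\sigma\epsilon)^2$ when the constraints are orthonormal. Here $\epsilon$ is the tolerance of the test and $\sigma$ describes the neighborhood of the central path. Unlike the bounds of Renegar [11], this estimate involves no condition measure of the problem instance. An example in [7] shows that it cannot be improved for the logarithmic barrier.

The test itself makes no reference to a barrier. It is therefore natural to ask whether the factor $n^2$ belongs to the problem or to the barrier. Below, the problem, the Euclidean norm and the test are kept fixed, and the bound is optimized over all logarithmically homogeneous self-concordant barriers. With parameter $2n$, which preserves the order of the usual iteration bound, the factor drops to $O(\min\{m,n\})$ for linear and semidefinite programs. The constants are explicit but large, and no practical speed-up is claimed.

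Section 2 constructs the barrier and determines the trade-off between barrier parameter and condition number for linear programs. Semidefinite programs follow in Section 3 and general cones in Section 4.

### 1.1 Notation

$E$ is a Euclidean space with scalar product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The cone $K\subset E$ is proper (closed, convex, pointed, with nonempty interior), and $K^*$ is its dual. A linear map $A:E\to\mathbb R^m$ has *orthonormal rows* if $AA^T=I$. Condition numbers refer to the Euclidean norm, and $\preceq$ is the semidefinite order. The unit vectors of $\mathbb R^n$ are $e_1,\dots,e_n$, and $e$ is their sum.

A *$\nu$-barrier* for $K$ is a convex $C^3$ function $F$ on $\operatorname{int}K$ that tends to infinity at the boundary and satisfies $F(\lambda x)=F(x)-\nu\log\lambda$ for $\lambda>0$, as well as
$$|F'''(x)[h,h,h]|\le 2\,(F''(x)[h,h])^{3/2}.\tag{1}$$
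Inequality (1) is preserved under sums. We use the following standard facts [10, Chapter 2], in which $s=-F'(x)$ and $H=F''(x)$.

* **(B1)** $\nu\ge1$, $H\succ0$, $s\in\operatorname{int}K^*$, $Hx=s$ and $\langle x,s\rangle=\nu$.
* **(B2)** The conjugate $F_*(\cdot)=\sup_x\{-\langle \cdot,x\rangle-F(x)\}$ is a $\nu$-barrier for $K^*$. Moreover $(F_*)_*=F$, $-F_*'(s)=x$ and $F_*''(s)=H^{-1}$.
* **(B3)** $x+h\in K$ if $\langle h,Hh\rangle\le1$, and $s+h\in K^*$ if $\langle h,H^{-1}h\rangle\le1$.

## 2 Linear programming

Consider the problem
$$\min\ \langle c,x\rangle\ \mid\ Ax=b,\quad x\in K .$$
Linear programs correspond to $K=\mathbb R^n_+$. Sections 2.1 and 2.2 are written for general $K$ so that they can be used again later. Unless stated otherwise, $A$ has orthonormal rows, as it does after the preprocessing in [7].

Given a $\nu$-barrier $F$ and an iterate $(x,y,s)$, let $\mu=\langle x,s\rangle/\nu$. A Newton step towards the central path combines the linear primal and dual equations with
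$$\Delta s+\mu F''(x)\Delta x=-s-\mu_+F'(x).$$
Eliminating $\Delta x$ and $\Delta s$ leaves a system for $\Delta y$ with the matrix
$$N(x):=A\,F''(x)^{-1}A^T.\tag{2}$$
On the central path of the logarithmic barrier, this is a multiple of the matrix studied in [7].

### 2.1 The stopping test and the neighborhood

As in [7], we consider pairs $(x,s)\in\operatorname{int}K\times\operatorname{int}K^*$ that have not yet strictly passed the angle test:
$$\langle x,s\rangle\ge\epsilon\|x\|\|s\|.\tag{3}$$
Proximity to the central path is required only in the weak form
$$\|s\|\ge\sigma\mu\|F'(x)\|,\qquad\sigma\in(0,1].\tag{4}$$
If $K=K^*$, then (4) follows from $s+\sigma\mu F'(x)\in K$, because any two vectors of $K$ have a nonnegative scalar product. For the logarithmic barrier, this last condition is exactly the "$-\infty$-norm" neighborhood of [7].

A pair satisfying (3) and (4) is called *admissible*. For such a pair,
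$$\|x\|\,\|F'(x)\|\le\frac{\nu}{\sigma\epsilon}.\tag{5}$$
A pair with $s=-\mu F'(x)$ is called *central*. It satisfies (4) with $\sigma=1$, and it lies on the central path of the problem with $b=Ax$ and $c=s$.

### 2.2 Regularizing a barrier

Adding quadratic terms on the primal and on the dual side is a familiar way of limiting the spectrum of Newton systems; see Altman and Gondzio [1] and Friedlander and Orban [5]. Quadratic terms destroy logarithmic homogeneity, however. We follow the same two-sided idea with a homogeneous term.

The set
$$D=\{d\in E:\ \langle d,x\rangle\ge\|Ax\|\ \text{ for all }x\in K\}$$
is a nonempty closed convex subset of $K^*\setminus\{0\}$. Let $d$ be its shortest element, and put
$$\omega=\omega(K,A):=\max\{1,\|d\|\},\qquad \bar d:=d/\|d\|.$$
Since $D+K^*\subset D$, minimality gives $\langle d,s\rangle\ge0$ for all $s\in K^*$. Hence $\bar d\in K\cap K^*$.

For $\zeta\in\mathbb R^m$ let $\rho=\sqrt{1+\|\zeta\|^2}$ and
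$$g(\zeta):=\max_{\|w\|<1}\{\zeta^Tw-B(w)\}=\rho-1-\log\frac{1+\rho}2,\qquad B(w):=-\log(1-\|w\|^2).$$
As the Legendre transform of the standard barrier of the unit ball, $g$ satisfies (1) on all of $\mathbb R^m$ [10, Section 2.4]. The maximizer is $w=g'(\zeta)=\zeta/(1+\rho)$. There $B(w)=\log\frac{1+\rho}2$, and $B''(w)=g''(\zeta)^{-1}$ has radial eigenvalue $\rho(1+\rho)$ and tangential eigenvalue $1+\rho$. Consequently,
$$0\le g(\zeta)\le\|\zeta\|,\qquad 0\le B(w)\le\frac{\|\zeta\|}2,\qquad \frac{I}{2\rho^2}\preceq g''(\zeta)\preceq\frac I{1+\|\zeta\|}.\tag{6}$$

For $x\in\operatorname{int}K$ define
$$t=\langle\bar d,x\rangle,\qquad \zeta=\frac{Ax}t,\qquad\theta=\frac1{4\omega},\qquad\psi=t\,(1-\theta g(\zeta)),$$
and
$$G(x):=-\log t-\log\psi .$$
Since $t>0$ and $\|\zeta\|\le\omega$, we have $\frac34t\le\psi\le t$. Thus $G$ is smooth, $G(x)\ge-2\log\|x\|$, and $G(\lambda x)=G(x)-2\log\lambda$.

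**Lemma 1:** The function $G$ has the following properties on $\operatorname{int}K$.

1. $-G'(x)=\gamma\bar d-r$ with $\gamma\ge2/t$ and $\|r\|\le1/(3t)$.
2. $\displaystyle\frac{A^TA}{17\,\omega\|x\|^2}\preceq G''(x)\preceq\frac6{t^2}I$.
3. $MG$ satisfies (1) for every $M\ge16\,\omega$.

**Proof:** Since $g(\zeta)-\zeta^Tw=-B(w)$, the gradient of $\psi$ is
$$\psi'=(1+\theta B(w))\,\bar d-\theta A^Tw .$$
The first claim follows with $\gamma=1/t+(1+\theta B(w))/\psi$ and $r=\theta A^Tw/\psi$. By (6) we also have $\|\psi'\|\le1+\frac18+\frac14=\frac{11}8$.

Fix $h\in E$ and set
$$a_1=\frac{\langle\bar d,h\rangle}t,\qquad a_2=\frac{\langle\psi',h\rangle}\psi,\qquad v=\frac{Ah-a_1Ax}t,\qquad a_3=\Big(\frac{\theta t}\psi\,g''(\zeta)[v,v]\Big)^{1/2}.$$
At the point $x+\lambda h$, the quantities $t$ and $\zeta$ become $t(1+\lambda a_1)$ and $\zeta+\lambda v/(1+\lambda a_1)$. Expansion in $\lambda$ gives
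$$\psi''[h,h]=-\theta t\,g''[v,v],\qquad\psi'''[h,h,h]=-\theta t\,\big(g'''[v,v,v]-3a_1g''[v,v]\big).$$
Therefore
$$G''[h,h]=a_1^2+a_2^2+a_3^2,$$
$$G'''[h,h,h]=-2a_1^3-2a_2^3-3(a_1+a_2)a_3^2+\frac{\theta t}\psi\,g'''[v,v,v].$$

For the lower bound in the second claim, (6) gives $a_3^2\ge\theta\|v\|^2/(2\rho^2)$. Moreover $t^2\rho^2=t^2+\|Ax\|^2\le2\|x\|^2$, so that $t\|v\|\le4\sqrt\omega\,\|x\|a_3$. From $Ah=a_1Ax+tv$ we obtain
$$\|Ah\|^2\le\|x\|^2\big(|a_1|+4\sqrt\omega\,a_3\big)^2\le(1+16\omega)\|x\|^2(a_1^2+a_3^2)\le17\,\omega\|x\|^2G''[h,h].$$

For the upper bound, note that $|a_1|\le\|h\|/t$, $|a_2|\le\frac{11}6\|h\|/t$ and $\|v\|\le(1+\|\zeta\|)\|h\|/t$. By (6),
$$a_3^2\le\frac43\,\theta\,(1+\|\zeta\|)\frac{\|h\|^2}{t^2}\le\frac23\,\frac{\|h\|^2}{t^2},$$
and $1+(11/6)^2+2/3<6$.

Finally, (1) for $g$ bounds the last term of $G'''$ in absolute value by $2a_3^3\sqrt{\psi/(\theta t)}\le4\sqrt\omega\,a_3^3$. Using $2|a|^3+3|a|a_3^2\le2(a^2+a_3^2)^{3/2}$ for $a=a_1$ and $a=a_2$, we get
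$$|G'''[h,h,h]|\le(4+4\sqrt\omega)\,G''[h,h]^{3/2}\le8\sqrt\omega\;G''[h,h]^{3/2}.$$
This implies the third claim. □

Let $\tilde G$ be the function constructed in the same way for $(K^*,A)$, and let $\omega_*=\omega(K^*,A)$. The new barrier is obtained by adding a multiple of $\tilde G$ on the dual side and then a multiple of $G$ on the primal side.

**Lemma 2:** Let $F_0$ be a $\nu_0$-barrier for $K$, let $k\ge64\max\{\omega,\omega_*\}$, and put $M=k/4$. Then
$$F:=F_1+MG,\qquad F_1:=\big((F_0)_*+M\tilde G\big)_*\,,\tag{7}$$
is a barrier for $K$ with parameter $\nu=\nu_0+k$. All pairs admissible for $F$ satisfy
$$\operatorname{cond}N(x)\le7344\;\omega\,\omega_*\,\frac{\nu^2}{k^2\sigma^2\epsilon^2}.$$

**Proof:** By Lemma 1, $(F_0)_*+M\tilde G$ is convex and satisfies (1). It tends to infinity at the boundary because $\tilde G$ is bounded below on bounded sets. So it is a $(\nu_0+2M)$-barrier for $K^*$, and by (B2), $F_1$ is a $(\nu_0+2M)$-barrier for $K$. In the same way, $F$ is a $(\nu_0+4M)$-barrier.

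The largest eigenvalue of $N(x)$ is controlled by $G$. Lemma 1 gives $F''(x)\succeq MA^TA/(17\omega\|x\|^2)$, which is equivalent to
$$\lambda_{\max}(N(x))\le\frac{17\,\omega\|x\|^2}M.\tag{8}$$

For the smallest eigenvalue, we first show that the gradients of the two terms of $F$ cannot cancel. Let $z=-F'(x)$ and $z_1=-F_1'(x)$, so that $z=z_1+M\gamma\bar d-Mr$. Since $z_1\in K^*$ and $\bar d\in K$, we have $\langle z_1,\bar d\rangle\ge0$. Hence
$$\|z\|\ge\langle z,\bar d\rangle\ge\frac{5M}{3t},\qquad\|z_1\|\le\|z_1+M\gamma\bar d\|\le\|z\|+\frac M{3t}\le\frac65\|z\|.$$
By (B2) and Lemma 1, it follows that
$$F_1''(x)^{-1}\succeq M\tilde G''(z_1)\succeq\frac{A^TA}{\kappa_1},\qquad 0\preceq MG''(x)\preceq\kappa_2I,$$
where
$$\kappa_1=17\cdot\frac{36}{25}\,\frac{\omega_*\|z\|^2}M,\qquad\kappa_2=6\cdot\frac9{25}\,\frac{\|z\|^2}M .$$
Given $y\in\mathbb R^m$, put $h=F''(x)^{-1}A^Ty$, $p_1=F_1''(x)h$ and $p_2=MG''(x)h$. Then $Ap_1+Ap_2=y$, and
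$$y^TN(x)y=\langle h,p_1\rangle+\langle h,p_2\rangle\ge\frac{\|Ap_1\|^2}{\kappa_1}+\frac{\|Ap_2\|^2}{\kappa_2}\ge\frac{\|y\|^2}{\kappa_1+\kappa_2}.$$
Thus
$$\lambda_{\min}(N(x))\ge\frac M{27\,\omega_*\|F'(x)\|^2}.\tag{9}$$
The claim follows from (8), (9) and (5), as $17\cdot27\cdot16=7344$. □

### 2.3 Bounds for a given constraint matrix

Now let $K=\mathbb R^n_+$. Every barrier for this cone has $\nu\ge n$ [10, Section 2.3]. For $1\le q\le n\le\nu$ put
$$\Gamma(q,\nu):=\frac{q\,\nu^2}{(\nu-n+\sqrt q)^2}.$$

**Theorem 1:** Let $K=\mathbb R^n_+$ and $2\le m\le n\le\nu$.

(a) For every $A$ with $m$ orthonormal rows there is a $\nu$-barrier, independent of $b,c,\sigma,\epsilon$, for which all admissible pairs satisfy
$$\operatorname{cond}N(x)\le8000\,\frac{\Gamma(m,\nu)}{\sigma^2\epsilon^2}.$$

(b) Let $A=[\,I\ \ 0\,]\in\mathbb R^{m\times n}$. For every $\nu$-barrier and every $0<\epsilon\le1/(10\sqrt n)$ there is a central pair satisfying (3) with
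$$\operatorname{cond}N(x)\ge\frac{\Gamma(m,\nu)}{900\,\epsilon^2}.$$

**Proof:** Let $k=\nu-n$.

(a) The vector with components $\|Ae_l\|$ belongs to $D$ and has norm $\sqrt m$. So $\omega=\omega_*\le\sqrt m$.

If $k\ge64\sqrt m$, apply Lemma 2 to the logarithmic barrier. The claim follows from $k+\sqrt m\le\frac{65}{64}k$ and $7344\,(65/64)^2<8000$.

If $k<64\sqrt m$, take $F(x)=-\frac\nu n\sum_l\log x_l$. By (5), just as in [7],
$$\operatorname{cond}N(x)\le\Big(\frac{\max_l x_l}{\min_l x_l}\Big)^2\le\frac{n^2}{\nu^2}\|x\|^2\|F'(x)\|^2\le\frac{n^2}{\sigma^2\epsilon^2}\le65^2\,\frac{\Gamma(m,\nu)}{\sigma^2\epsilon^2}.$$

(b) Since the barrier is arbitrary, the pair is found by averaging over a family of central pairs. Write $s=-F'(x)$ and $H=F''(x)$. By (B3), for all $h$ and $l$,
$$\langle h,Hh\rangle\ge\frac{h_l^2}{x_l^2},\qquad\langle h,H^{-1}h\rangle\ge\frac{h_l^2}{s_l^2},\qquad x_ls_l\ge1.\tag{10}$$
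For the last inequality, (B3) gives $s-He_l/\sqrt{\langle e_l,He_l\rangle}\in K^*$, so that $s_l\ge\sqrt{\langle e_l,He_l\rangle}\ge1/x_l$.

*The family.* Let $J_1=\{1,\dots,\lfloor m/2\rfloor\}$ and $J_2=\{1,\dots,m\}\setminus J_1$. Both sets have at least $m/3$ elements. Let $P$ be the orthogonal projection onto the coordinates in $J_1$. Define $R>0$ by $mR^2=\nu/(10\epsilon)$. By the assumption on $\epsilon$,
$$mR^2\ge\nu\sqrt n.\tag{11}$$

For $i\in J_1$, $j\in J_2$ and $\xi,\eta\ge R$, define two positive vectors:

* $\bar x$ has $\bar x_i=\xi$ and all other components equal to $R$.
* $\bar s$ has $\bar s_j=\eta$, $\bar s_l=R$ for the other $l\le m$, and $\bar s_l=R\sqrt{m/n}$ for $l>m$.

Let $x$ minimize $F(x)+\langle\bar s,x\rangle$ subject to $Px=P\bar x$. The minimizer exists because $\bar x$ and $\bar s$ are interior points. It is unique, and by the implicit function theorem it is a $C^1$ function of $(\xi,\eta)$. It is characterized by
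$$Px=P\bar x,\qquad(I-P)s=(I-P)\bar s.$$
By (B1), each of these pairs satisfies
$$\sum_{l=1}^n(x_ls_l-1)=k,\tag{12}$$
and by (10) all terms of this sum are nonnegative.

*The derivatives.* Let a dot denote $\partial/\partial\xi$. Then $P\dot x=e_i$, $(I-P)\dot s=0$ and $\dot s=-H\dot x$. Hence
$$\varphi:=-\dot s_i=-\langle\dot s,\dot x\rangle=\langle\dot x,H\dot x\rangle .$$
As $\dot x_i=1$, (10) and the inequality $1\le\langle\dot x,H\dot x\rangle\langle e_i,H^{-1}e_i\rangle$ give
$$\varphi\ge1/\xi^2,\qquad\varphi\ge1/\lambda_{\max}(N(x)).\tag{13}$$

Let a prime on $x$ or $s$ denote $\partial/\partial\eta$. Then $Px'=0$ and $(I-P)s'=e_j$, so
$$\chi:=-x'_j=-\langle x',s'\rangle=\langle s',H^{-1}s'\rangle .$$
The vector $s'$ lies in the range of $A^T$ and has $s_j'=1$. Therefore
$$\chi\ge1/\eta^2,\qquad\chi\ge\lambda_{\min}(N(x)).\tag{14}$$

*Averaging.* Choose $i\in J_1$, $j\in J_2$ and $\xi,\eta\in[R\sqrt m,2R\sqrt m]$ uniformly and independently. Fix $(j,\eta)$ for the moment. The pair belonging to $\xi=R$ does not depend on $i$. Let $\delta_i=x_is_i-1$ at that pair. By (12), the mean of $\delta_i$ over $i\in J_1$ is at most $3k/m$.

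By (13), $s_i-1/\xi$ is nonincreasing in $\xi$. So $0<s_i\le1/\xi+\delta_i/R$ for all $\xi\ge R$. Since $\varphi=-\dot s_i$,
$$\frac1{R\sqrt m}\int_{R\sqrt m}^{2R\sqrt m}\varphi\,d\xi\le\frac1{R^2\sqrt m}\Big(\frac1{\sqrt m}+\delta_i\Big).$$
The expectation of $\varphi$ is therefore at most
$$L:=\frac{3(k+\sqrt m)}{R^2m^{3/2}}=\frac{30\,\epsilon}{\sqrt{\Gamma(m,\nu)}}.$$
Likewise, for fixed $(i,\xi)$ the pair belonging to $\eta=R$ does not depend on $j$, and $x_j-1/\eta$ is nonincreasing by (14). So the expectation of $\chi$ is at most $L$ as well.

Some pair of the family thus has $\varphi+\chi\le2L$. At this pair, (13) and (14) give
$$\operatorname{cond}N(x)\ge\frac1{\varphi\chi}\ge\frac1{L^2}=\frac{\Gamma(m,\nu)}{900\,\epsilon^2}.$$

*The angle.* It remains to verify (3). From $\sum_l x_ls_l=\nu$ we get
$$\sum_{l\notin J_1}x_l\le\frac\nu R\sqrt{\frac nm},\qquad\sum_{l\in J_1}s_l\le\frac\nu R.\tag{15}$$
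By (11), both sums are at most $R\sqrt m$. The prescribed parts satisfy $\|Px\|^2\le5mR^2$ and $\|(I-P)s\|^2\le6mR^2$. Hence $\|x\|^2$ and $\|s\|^2$ are both at most $10mR^2=\nu/\epsilon$. Since $\langle x,s\rangle=\nu$, this proves (3). □

Theorem 1 shows three regimes for the best constant.

| Barrier parameter $\nu=n+k$ | Order of $\Gamma(m,\nu)$ |
|---|---|
| $0\le k\le\sqrt m$ | $n^2$ |
| $\sqrt m\le k\le n$ | $mn^2/k^2$ |
| $k\ge n$ | $m$ |

So the factor $n^2$ is the price of a nearly minimal barrier parameter. Raising the parameter by any fixed percentage removes the dependence on $n$ altogether.

### 2.4 Bounds for data-independent barriers

The barrier of Theorem 1 depends on $A$, and evaluating it involves the auxiliary convex problem hidden in the conjugation in (7). A barrier that is fixed once and for all is obtained by using the identity in place of $A$. Orthonormal rows are then no longer needed.

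**Corollary 1:** Let $K=\mathbb R^n_+$ and $\nu\ge n\ge2$. There is a $\nu$-barrier such that, for every $A$ of full row rank and all admissible pairs,
$$\operatorname{cond}N(x)\le8000\,\frac{\Gamma(n,\nu)\operatorname{cond}(A)^2}{\sigma^2\epsilon^2},$$
where $\operatorname{cond}(A)$ is the ratio of the extreme singular values. Conversely, for every $\nu$-barrier and every $0<\epsilon\le1/(10\sqrt n)$, there are a matrix $A$ with two orthonormal rows and a central pair satisfying (3) with $\operatorname{cond}N(x)\ge\Gamma(n,\nu)/(900\epsilon^2)$.

**Proof:** Theorem 1 with $m=n$ and the identity matrix gives both bounds for $\operatorname{cond}F''(x)$. For any $A$ we have $\operatorname{cond}N(x)\le\operatorname{cond}(A)^2\operatorname{cond}F''(x)$. Equality holds when the rows of $A$ are orthonormal eigenvectors for the two extreme eigenvalues of $F''(x)$. □

In this case the barrier (7) has a simple structure. Here $\bar d=e/\sqrt n$, and $G=\tilde G$ depends only on the sum of the components and the norm of its argument. The vector $z_1=-F_1'(x)$ therefore satisfies
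$$x=z_1^{-1}+\alpha e-\beta z_1$$
componentwise, with two scalars $\alpha,\beta>0$ that depend on $e^Tz_1$ and $\|z_1\|$. Once these are known, each component of $z_1$ solves a quadratic equation. Moreover, $F''(x)^{-1}$ is a diagonal matrix plus a matrix of rank at most four. Up to a low-rank correction, (2) thus has the usual sparsity pattern. Rounding errors in the evaluation of the barrier are not analyzed here.

## 3 Semidefinite programs

Let $E$ be the space of symmetric $n\times n$ matrices with the trace scalar product, and let $K=\mathcal S^n_+$ be the semidefinite cone. We keep lower-case letters for the elements of $E$. The rows of $A$ are now matrices $A_1,\dots,A_m$.

**Theorem 2:** Let $K=\mathcal S^n_+$ and $\nu\ge n\ge2$.

(a) For every $A$ with $m$ orthonormal rows there is a $\nu$-barrier for which all admissible pairs satisfy
$$\operatorname{cond}N(x)\le8000\,\frac{\Gamma(\min\{m,n\},\nu)}{\sigma^2\epsilon^2}.$$

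(b) For every $\nu$-barrier and every $0<\epsilon\le1/(10\sqrt n)$ there is a central pair satisfying (3) with
$$\operatorname{cond}F''(x)\ge\frac{\Gamma(n,\nu)}{900\,\epsilon^2}.$$

Consequently, both statements of Corollary 1 hold for $\mathcal S^n_+$.

**Proof:** (a) The identity matrix belongs to $D$, so $\omega\le\sqrt n$. Next let $d_0=(\sum_lA_l^2)^{1/2}$, which has norm $\sqrt m$. For a unit vector $y\in\mathbb R^m$, the Cauchy–Schwarz inequality gives $(\sum_l y_lA_l)^2\preceq d_0^2$. Since the square root is operator monotone, $\sum_l y_lA_l\preceq d_0$. Hence $\langle d_0,x\rangle\ge y^TAx$ for all $x\in K$, and $d_0\in D$.

Thus $\omega=\omega_*\le\sqrt{\min\{m,n\}}$. The proof of Theorem 1(a) now applies with $\min\{m,n\}$ in place of $m$ and with the barrier $-\log\det x$, whose Hessian has condition number $\operatorname{cond}(x)^2\le\|x\|^2\|x^{-1}\|^2$.

(b) We repeat the proof of Theorem 1(b) with $n$ in place of $m$ and with $N(x)=H^{-1}$. The symbols are read as follows:

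* $x_l$, $s_l$ and $h_l$ are diagonal entries, and $e_l$ stands for $e_le_l^T$.
* $\bar x$ and $\bar s$ are diagonal matrices.
* $P$ is the orthogonal projection onto the whole leading $J_1\times J_1$ block.

The proof of (10) is unchanged. Write $x$ and $s$ in block form according to $J_1$ and $J_2$. For the pairs of the family, the blocks $x_{11}$ and $s_{22}$ are diagonal and $s_{12}=0$. Thus $\langle x,s\rangle=\sum_l x_ls_l$, and (12) holds. The condition that $s'$ lie in the range of $A^T$ is now vacuous. So (13), (14), the averaging step and (15) all remain valid.

Only the estimate of the norms needs an addition. By (15) and (11),
$$\|x_{22}\|\le\operatorname{tr}x_{22}\le\nu/R\le R\sqrt n,$$
and the same bound holds for $s_{11}$. This gives $\|s\|^2\le10nR^2$ as before. Since $x_{12}^Tx_{11}^{-1}x_{12}\preceq x_{22}$, the Frobenius norm of the off-diagonal block satisfies
$$\|x_{12}\|^2\le\lambda_{\max}(x_{11})\operatorname{tr}x_{22}\le2nR^2 .$$
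Hence $\|x\|^2\le(5+4+1)\,nR^2=\nu/\epsilon$, and (3) follows.

The last assertion follows from (b) and from (a) for the identity map, as in the proof of Corollary 1. □

Theorem 2 settles the trade-off for data-independent barriers. We do not know whether the dependence on $m$ in (a) is optimal when the barrier may be adapted to $A$.

## 4 General cones

The *width* of a cone, as used by Freund and Vera [4], is the largest radius of a ball in the cone whose center has norm one. Let $\tau$ and $\tau_*$ be the widths of $K$ and $K^*$. For the cones of Sections 2 and 3, both equal $1/\sqrt n$.

The inequality $\langle d,x\rangle\ge\|x\|$ holds on $K$ exactly when the unit ball around $d$ lies in $K^*$. Therefore
$$\omega(K,I)=1/\tau_*,\qquad\omega(K^*,I)=1/\tau.\tag{16}$$
As in Corollary 1, when $\dim E\ge2$ the maximum of $\operatorname{cond}N(x)$ over all $A$ with orthonormal rows is $\operatorname{cond}F''(x)$. The results are stated for this quantity.

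**Theorem 3:** Let $K$ be a proper cone.

(a) If $K$ has a $\nu_0$-barrier and $k\ge64/\min\{\tau,\tau_*\}$, then $K$ has a $(\nu_0+k)$-barrier for which all admissible pairs satisfy
$$\operatorname{cond}F''(x)\le\frac{7344\,(1+\nu_0/k)^2}{\tau\tau_*\,\sigma^2\epsilon^2}.$$

(b) Every barrier for $K$, whatever its parameter, has a central pair whose cosine $\epsilon=\langle x,s\rangle/(\|x\|\|s\|)$ is at least $1/2$ and for which
$$\operatorname{cond}F''(x)\ge\frac1{27\,\tau\tau_*\,\epsilon^2}.$$

**Proof:** Part (a) is Lemma 2 combined with (16).

For (b) we use Minty's parametrization [9] of the graph of $F'$. Put $f=F/\nu$. For $z\in E$ let $x=x(z)$ minimize $f(x)+\frac12\|x-z\|^2$, and let $s=-f'(x)$ and $H=f''(x)$. The pair $(x,s)$ is central, and
$$x-s=z,\qquad\langle x,s\rangle=1,\qquad\|x\|^2+\|s\|^2=\|z\|^2+2 .$$
The derivatives of $x$ and $s$ with respect to $z$ are $J=(I+H)^{-1}$ and $J-I$.

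Let $p$ be the shortest vector in the convex hull of the unit vectors of $K$. It is nonzero because $K$ is pointed, and $\langle p,u\rangle\ge\|p\|^2$ for every unit vector $u\in K$. So the ball of radius $\|p\|$ around $p/\|p\|$ lies in $K^*$, which gives $\|p\|\le\tau_*$. Hence there is a finitely supported random unit vector $u\in K$ with $\|\mathbb Eu\|\le\tau_*$. Likewise there is a random unit vector $v\in K^*$ with $\|\mathbb Ev\|\le\tau$.

Take $u,v,\alpha,\beta$ independent, with $\alpha$ and $\beta$ uniform on $[0,1]$, and let $z=\alpha u-\beta v$. Since $\langle u,v\rangle\ge0$, we have $\|z\|^2\le2$. Thus $\|x\|^2+\|s\|^2\le4$ and $\epsilon=1/(\|x\|\|s\|)\ge1/2$. Furthermore,
$$\int_0^1\langle u,(I-J)u\rangle\,d\alpha=\langle s(-\beta v),u\rangle-\langle s(u-\beta v),u\rangle\le\langle s(-\beta v),u\rangle .$$
The vector $s(-\beta v)$ is independent of $u$ and has norm at most $\sqrt3$. Together with the same argument for $\beta$, this yields
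$$\mathbb E\,\langle u,(I-J)u\rangle\le\sqrt3\,\tau_*,\qquad\mathbb E\,\langle v,Jv\rangle\le\sqrt3\,\tau .$$

Some realization therefore has $\langle u,(I-J)u\rangle/\tau_*+\langle v,Jv\rangle/\tau\le2\sqrt3$. Let $\lambda$ and $\Lambda$ be the smallest and largest eigenvalues of $H$ at this point. Then
$$\frac\lambda{1+\lambda}\cdot\frac1{1+\Lambda}\le\langle u,(I-J)u\rangle\,\langle v,Jv\rangle\le3\tau\tau_* .$$
From $\langle x,Hx\rangle=\langle s,H^{-1}s\rangle=1$ we get $\lambda\le\|x\|^{-2}$ and $\Lambda\ge\|s\|^2$. Hence
$$\frac\lambda\Lambda\le3\tau\tau_*(1+\lambda)\Big(1+\frac1\Lambda\Big)\le3\tau\tau_*\,\epsilon^2\,(1+\|x\|^2)(1+\|s\|^2)\le27\,\tau\tau_*\,\epsilon^2 .\qquad\square$$

Consider all constants $C$ for which some barrier satisfies $\operatorname{cond}F''(x)\le C/(\sigma\epsilon)^2$ for all $\sigma,\epsilon$ and all admissible pairs. By Theorem 3, their infimum lies between $1/(27\tau\tau_*)$ and $7344/(\tau\tau_*)$. Unlike Theorems 1 and 2, part (b) makes no statement about a prescribed small $\epsilon$.

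Part (a) also covers the usual short-step neighborhood, even if $K\ne K^*$. If in addition $k\ge108/\tau$, then (9) gives $F''(x)\preceq\|F'(x)\|^2I$. So (4) holds whenever $s+\mu F'(x)$ has length at most $(1-\sigma)\mu$ in the norm defined by $F''(x)^{-1}$.

Finally, the widths can be controlled by a single change of variables before the method starts.

**Corollary 2:** Let $F_0$ be a $\nu_0$-barrier for $K$, let $x_0\in\operatorname{int}K$, and put $T=F_0''(x_0)^{1/2}$. Then the cone $TK$ has a $65\nu_0$-barrier for which all admissible pairs satisfy
$$\operatorname{cond}F''(x)\le\frac{8000\,\nu_0}{\sigma^2\epsilon^2}.$$
The order $\nu_0$ cannot be improved in general. For every image of $\mathbb R^n_+$ or $\mathcal S^n_+$ under an invertible linear map, and every barrier, the constant in such a bound is at least $n/27$.

**Proof:** After the change of variables, the Hessian of the given barrier at $x_1=Tx_0$ is the identity. By (B1), its negative gradient there is $x_1$, and $\|x_1\|^2=\nu_0$. By (B3), the unit ball around $x_1$ lies in $TK$ and in $(TK)^*$. Both widths are therefore at least $1/\sqrt{\nu_0}$. Now apply Theorem 3(a) with $k=64\nu_0$.

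For the second claim, let $K$ be one of the stated images. By Theorem 3(b), it suffices to show that $\tau\tau_*\le1/n$. Let $d$ and $d_*$ be the shortest vectors of Section 2.2 for $(K,I)$ and $(K^*,I)$. They lie in the interiors of $K^*$ and $K$, respectively. We can write
$$d_*=\sum_{l=1}^n\alpha_lu_l,\qquad d=\sum_{l=1}^n\beta_lv_l$$
with biorthogonal systems $u_l\in K$ and $v_l\in K^*$. For the orthant this is immediate. For the semidefinite cone it follows by mapping $d_*$ to the identity matrix with a congruence and then diagonalizing $d$.

Now $\alpha_l=\langle d_*,v_l\rangle\ge\|v_l\|$ and $\beta_l=\langle d,u_l\rangle\ge\|u_l\|$, so $\alpha_l\beta_l\ge\langle u_l,v_l\rangle=1$. By (16),
$$\frac1{\tau\tau_*}=\|d\|\|d_*\|\ge\langle d,d_*\rangle=\sum_{l=1}^n\alpha_l\beta_l\ge n.\qquad\square$$

Every proper cone has a barrier with parameter $\dim E$, by results of Hildebrand [6] and Fox [3]. In suitable coordinates, every conic program with orthonormal constraints thus admits a barrier with parameter $O(\dim E)$ and an a priori bound of order $\dim E/(\sigma\epsilon)^2$.

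Two ideas used above have counterparts in other work. Lee and Sidford [8] adapted the barrier to the constraint matrix in order to replace $n$ by $m$ in the iteration count, up to logarithmic factors. For the logarithmic barrier, the parametrization by $x-s$ is used by Arrizabalaga and Manchester [2] to obtain an augmented system with bounded spectrum. The lower bounds of this paper concern the matrix (2), and do not apply to such reformulations or to preconditioners that change with the iterate.
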